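\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
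\newcommand{\spec}{\operatorname{spec}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}
\title{Feedback Rectification of Switched Linear Systems with Fading Memory: A Characterization for Almost All Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback rectification assigns prescribed poles to all modes of a switched linear system in a common basis, so that stable poles imply stability under arbitrary switching. For a generic system with $n$ states and $Q$ modes, this needs more than $n(1-1/Q)$ inputs. In this paper, we let the gain and the basis depend on the past modes. For every discrete-time switched linear system with known active mode, and for all poles outside a null set, we give a necessary and sufficient condition for exact rectification with exponentially fading memory. In particular, suppose that the system is controllable along every sufficiently long switching sequence. Then almost all poles whose moduli exceed the best decay rate of any causal controller can be assigned, even with a single input and for any number of modes. The closed loop has the prescribed Floquet multipliers for every periodic switching signal. The characterization extends to undisturbed input-state data. If such data are informative, a disturbance of size $\delta$ and a memory of $L$ modes cause a rectification error of order at most $\delta+\kappa^L$ with $\kappa<1$.
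\end{abstract}

\section{Introduction}

The poles of a controllable linear system can be placed freely by state feedback~\cite{Wonham67}. For a switched linear system, this can be done in each mode, but the resulting closed loop may be destabilized by switching~\cite{Liberzon03}. It is therefore a basic question which poles can be prescribed so that they govern the closed loop under every switching signal.

Feedback rectification~\cite{Honecker24} addresses this question through eigenstructure assignment~\cite{Moore76}. It seeks one gain per mode such that all closed-loop matrices are diagonal in the same basis. Schmitz et al.~\cite{Schmitz26} characterized when undisturbed data are informative for this task. Gernandt et al.~\cite{Gernandt26} treated disturbed data and showed that stability is retained if the rectification error is below the stability margin of the poles. Simultaneous triangularization by feedback~\cite{Haimovich11} is a closely related approach.

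These exact designs need many inputs. With $n$ states, $m$ inputs, and $Q$ modes, a common eigenvector for given poles has to satisfy at least $Q(n-m)$ linear equations. For generic system matrices, it exists only if
\begin{equation}\label{eq:count}
Q(n-m)<n.
\end{equation}
Two modes already require $m>n/2$, and the mass-spring-damper chain in~\cite{Gernandt26}, with $n=6$ and $m=Q=3$, violates~\eqref{eq:count}. If \eqref{eq:count} fails, the rectification error of a generic system stays away from zero even for undisturbed data, see Proposition~\ref{prop:lower}.

Memory is an established tool for stabilization. Gains that depend on past modes lead to nonconservative LMI conditions~\cite{LeeDullerud06,LeeKhargonekar09}, although nonlinear feedback can do without memory~\cite{AlvesLima26}. The best decay rate $\rho_*$ under arbitrary switching is studied in~\cite{Hu24}, and it vanishes only for fixed-time stabilizable systems~\cite{Picchiotti26}. Dynamic compensators can combine mode-wise designs with stability under switching~\cite{Blanchini09}, but they do not prescribe the motion across the switching instants. Pole placement for periodic and time-varying systems~\cite{Varga00,Babiarz17} does prescribe the long-term dynamics. However, it uses future values of the system matrices, which are not available under arbitrary switching.

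We study exact rectification by gains that depend on the current and past modes only. Theorem~\ref{thm:main} characterizes its solvability for every system and almost all poles by a subspace condition that involves only the moduli of the poles. If the system is controllable along every sufficiently long switching sequence, which is a generic property for every $m\ge1$, the condition holds whenever all moduli exceed $\rho_*$. For such systems, the input count~\eqref{eq:count} disappears, and rectification comes arbitrarily close to the decay rate of the best causal controller. Theorem~\ref{thm:slow} removes the exceptional null set in this regime and admits nondiagonal target matrices. The only obstructions are then finitely many time-invariant assignment problems. Poles of modulus below $\rho_*$ can be impossible to assign, and the Lyapunov function that we obtain depends on the past modes.

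As in the Sylvester equation approach~\cite{Bhattacharyya82,Varga00}, the equation for the basis is linear. The difficulty is to find a solution that is nonsingular for all of the uncountably many switching histories at once. We use a category argument that treats periodic and nonperiodic histories separately, an idea borrowed from embedding theorems for dynamical systems~\cite{Takens81}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:local} reduces it to conditions along finite switching sequences. Section~\ref{sec:main} contains the main results and an explicit controller. Section~\ref{sec:data} treats data, finite memory, and robust stability, and Section~\ref{sec:example} gives an example.

\noindent\textbf{Notation}.
We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, $M^\dagger$ for the Moore--Penrose inverse, and $\preceq$ for the semidefinite order. The complexification of a real subspace $S$ is $S_\C$. The set of finite words over $\Q=\{1,\ldots,Q\}$ is $\Q^*$, the empty word is $\emptyset$, and $|w|$ is the length of $w$. For $w=q_1\cdots q_\ell$ and square matrices or scalars $(M_q)_{q\in\Q}$, we set $M_w:=M_{q_\ell}\cdots M_{q_1}$ and $M_\emptyset:=I$.

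\section{Problem formulation}\label{sec:problem}
This section describes the information available to the controller and defines rectification with memory.

\subsection{System, decay rates, and switching histories}
We consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k
\end{equation}
with $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times m}$. The switching signal $\sigma:\mathbb N_0\to\Q$ is arbitrary. At time $k$, the controller knows $\sigma(0),\ldots,\sigma(k)$, but no later mode. For $w=q_1\cdots q_\ell$, let
\[
\cC_w:=\begin{bmatrix}A_{q_2\cdots q_\ell}B_{q_1}&\cdots&A_{q_\ell}B_{q_{\ell-1}}&B_{q_\ell}\end{bmatrix}.
\]
The system is \emph{pathwise controllable} in $N$ steps if $\rank\cC_w=n$ whenever $|w|=N$, cf.~\cite{Babaali03}. For $N=n$, this holds if all modes equal the same controllable pair, and hence for almost all systems.

A \emph{response} is a map $x:\Q^*\to\R^n$ with $x(wq)-A_qx(w)\in\im B_q$ for all $w$ and $q$. Every deterministic causal controller, possibly nonlinear or dynamic, generates a response from each initial state. For rates $r\in(0,\infty)^Q$, define the subspace
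\[
S(r):=\{x(\emptyset): x\text{ is a response with }\norm{x(w)}\le c\gamma^{|w|}r_w\text{ for some }c>0,\ \gamma\in(0,1)\}.
\]
Let $R(r,w)$ be the subspace of states that can be reached from $0$ along the word $w$ by a trajectory of \eqref{eq:sys} that lies in $S(r)$. The best causal decay rate is
\[
\rho_*:=\inf\{\rho>0:S(\rho,\ldots,\rho)=\R^n\}.
\]

A \emph{history} is a left-infinite sequence $h=\cdots h_3h_2h_1$ of modes, where $h_1$ is the most recent one. The set $\cH$ of histories is compact in the product topology. We write $h_{[\ell]}:=h_\ell\cdots h_1$, $\tau h:=\cdots h_3h_2$, and $w^\infty:=\cdots www$. Appending a word $w$ to $h$ gives $hw$. The \emph{cylinders} $[w]:=\{h:h_{[|w|]}=w\}$ are open and closed.

A function $f$ on $\cH$ has \emph{memory $L$} if $f(h)$ depends only on $h_{[L]}$. It has \emph{fading memory} if there are $c>0$ and $\kappa\in(0,1)$ such that $h_{[L]}=h'_{[L]}$ implies $\norm{f(h)-f(h')}\le c\kappa^L$. Every continuous function is a uniform limit of functions with finite memory.

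\subsection{Prescribed closed-loop form and memory}
A \emph{target} is a family $(\Lambda_q)_{q\in\Q}$ in $\R^{n\times n}$. We are mainly interested in targets given by poles, as in~\cite{Gernandt26}. Fix the number $s\le n/2$ of complex pairs. Let $\cP$ be the set of all $\lambda=(\lambda_{q,i})\in(\C\setminus\{0\})^{Q\times n}$ with $\lambda_{q,2j}=\overline{\lambda_{q,2j-1}}$ for $j\le s$ and $\lambda_{q,i}\in\R$ for $i>2s$. It is an open subset of a real vector space of dimension $Qn$, and null sets refer to Lebesgue measure on this space. The target with poles $\lambda$ is block diagonal, with blocks $\smat{a&b\\-b&a}$ for $\lambda_{q,2j-1}=a+\mathrm ib$, $j\le s$, followed by the entries $\lambda_{q,i}$, $i>2s$.

\begin{definition}[Feedback rectification with memory]\label{def:rect}
Let a target be given. System \eqref{eq:sys} is \emph{rectifiable with fading memory} if there are $V:\cH\to\R^{n\times n}$ with nonsingular values and $F:\cH\to\R^{m\times n}$, both with fading memory, such that
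\begin{equation}\label{eq:rect}
V(hq)^{-1}\big(A_q+B_qF(hq)\big)V(h)=\Lambda_q\quad\text{for all }h\in\cH,\ q\in\Q.
\end{equation}
It is \emph{causally rectifiable} if \eqref{eq:rect} holds with $\cH$ replaced by $\Q^*$, for some functions $V$ and $F$ on $\Q^*$ such that $V$ and $V^{-1}$ are bounded.
\end{definition}

To apply the feedback, fix any history $h^0$, set $h^k:=h^0\sigma(0)\cdots\sigma(k-1)$, and use $u_k=F(h^{k+1})x_k$. Then $z_k:=V(h^k)^{-1}x_k$ satisfies $z_{k+1}=\Lambda_{\sigma(k)}z_k$. Since $V$ and $V^{-1}$ are bounded by compactness, the first notion implies the second. With either notion, poles in the open unit disk give uniform exponential stability under arbitrary switching.

Fading memory gives more. If a word $w$ is repeated periodically, the gains converge exponentially to periodic gains with monodromy matrix $V(w^\infty)\Lambda_wV(w^\infty)^{-1}$. Thus the Floquet multipliers of all periodic signals, and in particular the poles of all modes, are the prescribed ones. Rectification in the sense of~\cite{Honecker24,Schmitz26} is the case of constant $V$.

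\section{Feedback rectification with fading memory}\label{sec:local}
In this section, the target is arbitrary. We parametrize solutions of the linear equation behind~\eqref{eq:rect} and determine when one of them is nonsingular everywhere.

For $V,V'\in\R^{n\times n}$, define the linear relation
\[
V\to_qV'\quad:\Longleftrightarrow\quad\im(V'\Lambda_q-A_qV)\subset\im B_q.
\]
For nonsingular values of $V$, equation \eqref{eq:rect} can be solved for the gain if and only if $V(h)\to_qV(hq)$. One solution is then
\begin{equation}\label{eq:gain}
F(hq)=B_q^\dagger\big(V(hq)\Lambda_qV(h)^{-1}-A_q\big).
\end{equation}

A \emph{tree} with root $Y(\emptyset)$ is a map $Y:\Q^*\to\R^{n\times n}$ with $Y(w)\to_qY(wq)$ for all $w$ and $q$. It is \emph{decaying} if $\norm{Y(w)}\le c\gamma^{|w|}$ for some $c>0$ and $\gamma\in(0,1)$. Let $\cS$ be the subspace of roots of decaying trees, equipped with the Frobenius inner product and norm. Since $v\mapsto Y(wv)$ is again a tree, all values of a decaying tree lie in $\cS$. The target is \emph{noncritical} if the root, and hence every value, of each bounded tree lies in $\cS$.

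For $w=q_1\cdots q_\ell$, we write $V_0\Rightarrow_wV_\ell$ if there is a chain $V_0\to_{q_1}\cdots\to_{q_\ell}V_\ell$ of matrices in $\cS$. Set
\[
\cR(w):=\{V:0\Rightarrow_wV\},\qquad\cR(h):=\bigcup_{\ell\ge0}\cR(h_{[\ell]}).
\]
The subspaces in this union increase with $\ell$, because a chain may rest at $0$.

The first lemma is a variant of the path-dependent stabilization results in~\cite{LeeDullerud06,LeeKhargonekar09}.

\begin{lemma}[Stable continuation]\label{lem:T}
There are linear maps $T(h):\cS\to\cS$, $h\in\cH$, and constants $c>0$, $\theta\in(0,1)$ such that $T$ has fading memory, $V\to_qT(hq)V$ for all $V\in\cS$, and
\[
T_j(h):=T(h)T(\tau h)\cdots T(\tau^{j-1}h),\qquad T_0(h):=\id,
\]
satisfies $\norm{T_j(h)}\le c\theta^j$ for all $h$ and $j$.
\end{lemma}
\begin{proof}
Choose decaying trees for a basis of $\cS$. This gives linear maps $\Phi(w):\cS\to\cS$ with $\Phi(\emptyset)=\id$, $\Phi(w)V\to_q\Phi(wq)V$, and $\norm{\Phi(w)}\le c_0\gamma^{|w|}$, where $\gamma<1$. For $\theta\in(\gamma,1)$, define
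\[
P(h):=\sum_{j\ge0}\theta^{-2j}\Phi(h_{[j]})\Phi(h_{[j]})^*,\qquad
T(hq):=\sum_{j\ge0}\theta^{-2j}\Phi(h_{[j]}q)\Phi(h_{[j]})^*P(h)^{-1}.
\]
The series converge geometrically, and $\id\preceq P(h)\preceq c^2\id$ for some $c$. Hence $P$, $P^{-1}$, and $T$ have fading memory. For $V\in\cS$, let $\xi_j:=\theta^{-2j}\Phi(h_{[j]})^*P(h)^{-1}V$. Then
\[
V=\sum_j\Phi(h_{[j]})\xi_j\ \to_q\ \sum_j\Phi(h_{[j]}q)\xi_j=T(hq)V.
\]
Moreover,
\[
\begin{bmatrix}P(h)&P(h)T(hq)^*\\T(hq)P(h)&\theta^2(P(hq)-\id)\end{bmatrix}
=\sum_j\theta^{-2j}\begin{bmatrix}\Phi(h_{[j]})\\\Phi(h_{[j]}q)\end{bmatrix}\begin{bmatrix}\Phi(h_{[j]})\\\Phi(h_{[j]}q)\end{bmatrix}^*\succeq0.
\]
A Schur complement gives $T(hq)P(h)T(hq)^*\preceq\theta^2P(hq)$. By iteration, $T_j(h)T_j(h)^*\preceq T_j(h)P(\tau^jh)T_j(h)^*\preceq c^2\theta^{2j}\id$.
\end{proof}

For $V,V'\in\cS$, linearity shows that $V\to_qV'$ if and only if $V'-T(hq)V\in\cR(q)$. By induction on $\ell$, we obtain
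\begin{equation}\label{eq:chain}
\cR(h_{[\ell]})=\sum_{j=0}^{\ell-1}T_j(h)\cR(h_{j+1}),\qquad
V\Rightarrow_{h_{[\ell]}}V'\iff V'-T_\ell(h)V\in\cR(h_{[\ell]}).
\end{equation}
Let $\cJ$ be the Banach space of continuous maps $J:\cH\to\cS$ with $J(h)\in\cR(h_1)$ for all $h$, equipped with the supremum norm.

\begin{lemma}[Parametrization]\label{lem:param}
For $J\in\cJ$, the function
\begin{equation}\label{eq:VJ}
V_J(h):=\sum_{j\ge0}T_j(h)J(\tau^jh)
\end{equation}
is continuous and satisfies $V_J(h)\to_qV_J(hq)$ and $V_J(h)\in\cR(h)$. The map $J\mapsto V_J$ is linear and bounded. If $J$ has finite memory, then $V_J$ has fading memory.
\end{lemma}
\begin{proof}
The series converges uniformly, with $\norm{V_J}\le c\norm J/(1-\theta)$, and $V_J(hq)=T(hq)V_J(h)+J(hq)$. By \eqref{eq:chain}, all partial sums lie in the subspace $\cR(h)$. It remains to prove the last claim. Let $J$ have memory $L_0$, and let $h_{[L]}=h'_{[L]}$ with $L\ge2L_0$. For $j\le L/2$, we have $J(\tau^jh)=J(\tau^jh')$, and
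\[
T_j(h)-T_j(h')=\sum_{i<j}T_i(h)\big(T(\tau^ih)-T(\tau^ih')\big)T_{j-1-i}(\tau^{i+1}h')
\]
has norm $O(j\theta^j\kappa^{L/2})$, where $\kappa$ is the fading rate of $T$. The terms with $j>L/2$ sum to $O(\theta^{L/2})$. Hence $\norm{V_J(h)-V_J(h')}=O(\kappa^{L/2}+\theta^{L/2})$.
\end{proof}

The next result is the central step. It shows that nonsingularity can be tested along each switching sequence separately, although the controller does not know which sequence will occur.

\begin{proposition}[Local-global principle]\label{prop:local}
For a noncritical target, \eqref{eq:sys} is rectifiable with fading memory if and only if the following conditions hold.
\begin{enumerate}
\item[\textup{(R1)}] There is $N\ge1$ such that $\cR(w)$ contains a nonsingular matrix whenever $|w|=N$.
\item[\textup{(R2)}] For all words $w\ne\emptyset$ and $v$, there are $V_0,V_1\in\cS$ with $V_0\Rightarrow_wV_0\Rightarrow_vV_1$ and $\det V_1\ne0$.
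\end{enumerate}
Moreover, causal rectifiability implies \textup{(R1)}.
\end{proposition}
\begin{proof}
If the system is causally rectifiable, then $V$ is a bounded tree and takes values in $\cS$. By \eqref{eq:chain}, $V(w)-T_{|w|}(h)V(\emptyset)\in\cR(w)$ for $h\in[w]$. Since $V^{-1}$ is bounded and $\norm{T_{|w|}(h)}\le c\theta^{|w|}$, this matrix is nonsingular for all sufficiently long $w$. This proves (R1). If the system is rectifiable with fading memory, then each $V(h)$ is the root of a bounded tree, and (R2) holds with $V_0=V(w^\infty)$ and $V_1=V(w^\infty v)$.

Conversely, assume (R1) and (R2). For closed $\cK\subset\cH$, the set
\[
\mathcal O(\cK):=\{J\in\cJ:\det V_J(h)\ne0\text{ for all }h\in\cK\}
\]
is open by compactness. We cover $\cH$ by countably many closed sets $\cK$ for which $\mathcal O(\cK)$ is dense. Let $h^*\in\cH$.

\emph{Case 1: the orbit $\{\tau^jh^*:j\ge0\}$ is finite.} Write $h^*=w^\infty v$, where $|v|$ is the least $j$ for which $\tau^jh^*$ is periodic and $|w|$ is its least period. The orbit consists of $|v|+|w|$ distinct points. The chains in (R2) therefore define a map $V^*$ from the orbit to $\cS$ with $V^*(\tau g)\to_{g_1}V^*(g)$ and $\det V^*(h^*)\ne0$. Choose $J^*\in\cJ$ with
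\[
J^*(g)=V^*(g)-T(g)V^*(\tau g)
\]
on the orbit, for instance constant on small disjoint cylinders around its points and zero elsewhere. The series \eqref{eq:VJ} telescopes to $V_{J^*}(h^*)=V^*(h^*)$. For any $J\in\cJ$, the polynomial $t\mapsto\det V_{J+tJ^*}(h^*)$ thus has a nonzero leading coefficient. Hence $\mathcal O(\{h^*\})$ is dense. There are countably many such $h^*$.

\emph{Case 2: the points $\tau^jh^*$ are pairwise distinct.} Choose $\ell\ge N$ with $\cE:=\cR(h^*_{[\ell]})=\cR(h^*)$. By \eqref{eq:chain}, there are linear maps $\Gamma_j:\cE\to\cR(h^*_{j+1})$, $0\le j<\ell$, with $\sum_{j<\ell}T_j(h^*)\Gamma_j=\id_\cE$. Let $c_1:=\max_j\norm{\Gamma_j}$, and choose $p\ge\ell$ with $c_1\sum_{j\ge p}c\theta^j\le1/4$. Next, choose $L\ge p$ so large that $\cU:=[h^*_{[L]}]$ has the following two properties. The cylinders $\cU,\tau\cU,\ldots,\tau^{p-1}\cU$ are pairwise disjoint, and
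\[
\Big\|\sum_{j<\ell}T_j(h)\Gamma_j-\id_\cE\Big\|\le\tfrac14\quad\text{for all }h\in\cU.
\]
The set
\[
\cK:=\{h\in\cU:\cR(h_{[j]})=\cE\text{ for all }j\ge\ell\}
\]
is closed and contains $h^*$. It is determined by $\cU$ and $\ell$, so only countably many such sets occur. By Lemma~\ref{lem:param}, $\Psi J:=V_J|_\cK$ defines a bounded operator from $\cJ$ to the space $C(\cK,\cE)$ of continuous $\cE$-valued functions.

We claim that $\Psi$ is surjective. Given $f\in C(\cK,\cE)$, extend it continuously to $\cU$ without increasing its norm, using Tietze's theorem and radial projection. Define
\[
J(\tau^jh):=\Gamma_jf(h)\quad\text{for }h\in\cU,\ 0\le j<\ell,
\]
and $J:=0$ elsewhere. Each of these maps $\tau^j$ is a homeomorphism from $\cU$ onto a cylinder, and the cylinders are disjoint. Hence $J\in\cJ$ and $\norm J\le c_1\norm f$. For $h\in\cU$, the terms of \eqref{eq:VJ} with $j<\ell$ sum to $f(h)$ up to an error of at most $\norm f/4$. The terms with $\ell\le j<p$ vanish, and the remaining ones contribute at most $\norm f/4$. Thus $\norm{f-\Psi J}\le\norm f/2$. Repeating the construction for the remainder $f-\Psi J\in C(\cK,\cE)$ and summing the resulting geometric series proves the claim.

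By (R1), $\cE$ contains a nonsingular matrix, so the nonsingular matrices are dense in $\cE$. Every element of $C(\cK,\cE)$ is close to a continuous function with finitely many values, and these values can be perturbed separately. Hence the functions with nonsingular values are dense in $C(\cK,\cE)$. Since $\Psi$ is open by the open mapping theorem, their preimage $\mathcal O(\cK)$ is dense.

By Baire's theorem, $\mathcal O(\cH)$ is nonempty. Being open, it contains some $J$ with finite memory. By Lemma~\ref{lem:param} and compactness, $V_J$, its inverse, and the gain \eqref{eq:gain} have fading memory, and they satisfy~\eqref{eq:rect}.
\end{proof}

\section{A subspace characterization of feedback rectifiability}\label{sec:main}
This section expresses (R1) in the state space and shows that the other hypotheses of Proposition~\ref{prop:local} can be dropped for almost all poles. We use Rado's theorem~\cite{Rado42}: subspaces $R_1,\ldots,R_n$ contain linearly independent vectors $y_i\in R_i$ if and only if $\dim\sum_{i\in I}R_i\ge|I|$ for all $I\subset\{1,\ldots,n\}$. It was applied to rectification with constant $V$ in~\cite{Schmitz26}.

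\begin{theorem}[Pole placement under arbitrary switching]\label{thm:main}
For every system \eqref{eq:sys}, there is a null set $\mathcal N\subset\cP$ such that the following statements are equivalent for all poles $\lambda\in\cP\setminus\mathcal N$.
\begin{enumerate}
\item[\textup{(i)}] The system is rectifiable with fading memory.
\item[\textup{(ii)}] The system is causally rectifiable.
\item[\textup{(iii)}] With $r^i:=(|\lambda_{q,i}|)_{q\in\Q}$, there is $N\ge1$ such that
\[
\dim\sum_{i\in I}R(r^i,w)\ge|I|\quad\text{for all }I\subset\{1,\ldots,n\}\text{ and all $w$ with }|w|=N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We know that (i) implies (ii). By Proposition~\ref{prop:local}, the following three steps prove the theorem.

\emph{Step 1: \textup{(R1)} is equivalent to \textup{(iii)}.} For $V\in\R^{n\times n}$, set $v_{2j-1}:=V(e_{2j-1}+\mathrm ie_{2j})$ and $v_{2j}:=\overline{v_{2j-1}}$ for $j\le s$, and $v_i:=Ve_i$ for $i>2s$. We call these vectors the complex columns of $V$. The relation $V\to_qV'$ reads
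\[
\lambda_{q,i}v_i'-A_qv_i\in(\im B_q)_\C,\qquad i=1,\ldots,n.
\]
Let $\lambda_{w,i}$ be the product of the $\lambda_{q,i}$ along $w$. A map $Y$ with complex columns $y_i$ is then a tree if and only if the real and imaginary parts of each map $w\mapsto\lambda_{w,i}y_i(w)$ are responses. In the same way, chains correspond to complex trajectories of \eqref{eq:sys}. Hence $V\in\cS$ if and only if $v_i\in S(r^i)_\C$ for all $i$, and $V\in\cR(w)$ if and only if $v_i\in R(r^i,w)_\C$ for all $i$. Since $r^{2j-1}=r^{2j}$ for $j\le s$, this means
\[
\cS=\{V:Ve_i\in S(r^i)\text{ for all }i\},\qquad
\cR(w)=\{V:Ve_i\in R(r^i,w)\text{ for all }i\}.
\]
Rado's theorem gives the equivalence.

\emph{Step 2: almost all poles are noncritical.} The subspace $S(r)$ increases with each entry of $r$. Choosing a common $\gamma$ for a basis of $S(r)$, we see that $S(r')=S(r)$ whenever $\sqrt\gamma\,r\le r'\le r$. Consequently, $\dim S(r)$ is lower semicontinuous in $r$. As $r'$ can be chosen rational, there are also only countably many different subspaces $S(r)$.

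Let $d(\lambda):=\dim\cS=\sum_i\dim S(r^i)$. If $Y$ is a bounded tree for the poles $\lambda$ and $t>1$, then $t^{-|w|}Y(w)$ is a decaying tree for $t\lambda$. Thus every critical $\lambda$ belongs to the Borel set
\[
\{\lambda\in\cP:d(t\lambda)>d(\lambda)\text{ for all rational }t>1\}.
\]
Since $t\mapsto d(t\lambda)$ is nondecreasing with values in $\{0,\ldots,n^2\}$, this set meets each ray from the origin in at most $n^2$ points. Integration in polar coordinates shows that it is a null set.

\emph{Step 3: \textup{(iii)} implies \textup{(R2)} for almost all poles.} Note that $R(r,w)$ depends on $r$ only through $S(r)$. By countability, we may therefore fix words $w\ne\emptyset$ and $v$ and subspaces $S_1,\ldots,S_n$ for which (iii) holds, and consider only poles with $S(r^i)=S_i$ for all $i$.

Every state in $S_i$ has a successor in $S_i$ in each mode. Hence there are linear maps $A_q^i:S_i\to S_i$ with $(A_q^i-A_q)S_i\subset\im B_q$. Let the columns of $B_q^i$ span $S_i\cap\im B_q$, and make the same choices for $i=2j-1$ and $i=2j$, $j\le s$. The trajectories of \eqref{eq:sys} that lie in $S_i$ are exactly those of the system $(A^i_q,B^i_q)_{q\in\Q}$. Denote its controllability matrices by $\cC^i_w$. For $\mu\notin\spec A_w^i$ and complex vectors $a,b$, set
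\[
\xi:=(\mu I-A_w^i)^{-1}\cC_w^ia,\qquad y_i(\mu,a,b):=A_v^i\xi+\cC_v^ib,
\]
where the last term is absent if $v=\emptyset$. There are trajectories in $(S_i)_\C$ from $\xi$ to $\mu\xi$ along $w$ and from $\xi$ to $y_i(\mu,a,b)$ along $v$. Take $\mu=\lambda_{w,i}$ and divide the states by the accumulated products of the poles. This gives the $i$th complex column of chains $V_0\Rightarrow_wV_0\Rightarrow_vV_1$, provided that the parameters $(a_i,b_i)$ have the same conjugation symmetry in $i$ as the poles. The matrix $V_1$ has complex columns $y_i/\lambda_{v,i}$, so it is nonsingular if
\[
D(\lambda,a,b):=\det\begin{bmatrix}y_1(\lambda_{w,1},a_1,b_1)&\cdots&y_n(\lambda_{w,n},a_n,b_n)\end{bmatrix}\ne0.
\]

Expanding the resolvent at $\mu=\infty$ shows that the span of all values of $y_i$ contains $\im\cC_v^i$ and $\im A_v^i(A_w^i)^k\cC_w^i$ for all $k\ge0$. It therefore contains $R(r^i,w^Nv)$, and hence $R(r^i,w')$, where $w'$ consists of the last $N$ letters of $w^Nv$. By (iii), Rado's theorem, and multilinearity of the determinant, $D$ is a nonzero rational function if all $\lambda_{q,i}$, $a_i$, and $b_i$ are regarded as independent complex variables. The points with the conjugation symmetry form a real subspace whose complex span is the whole space. No nonzero polynomial vanishes identically on such a subspace. Hence there are symmetric $a$ and $b$ such that $D(\lambda,a,b)$ is defined and nonzero for almost all $\lambda\in\cP$.
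\end{proof}

\begin{corollary}[No loss in the decay rate]\label{cor:lossless}
Let $\rho\ge0$. System \eqref{eq:sys} is rectifiable with fading memory for almost all $\lambda\in\cP$ with $\min_{q,i}|\lambda_{q,i}|>\rho$ if and only if it is pathwise controllable and $\rho_*\le\rho$. It is rectifiable with fading memory for a set of stable poles of positive measure if and only if it is pathwise controllable and $\rho_*<1$.
\end{corollary}
\begin{proof}
Condition (iii) with $I=\{1,\ldots,n\}$ gives $\im\cC_w=\R^n$ and $\sum_iS(r^i)=\R^n$. Thus it implies pathwise controllability and $\rho_*\le\max_{q,i}|\lambda_{q,i}|$. Conversely, if the system is pathwise controllable in $N$ steps and all moduli exceed $\rho_*$, then $R(r^i,w)=\R^n$ for $|w|=N$, so (iii) holds. Both claims follow from Theorem~\ref{thm:main}, since the poles with all moduli in a given open interval of positive numbers form a set of positive measure.
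\end{proof}

A specification of interest, such as equal poles in all modes, may lie in a null set. The next theorem has no exceptional set and is not restricted to block diagonal targets.

\begin{theorem}[Targets slower than the best rate]\label{thm:slow}
Let \eqref{eq:sys} be pathwise controllable in $N$ steps, and let $\Lambda_q\in\R^{n\times n}$ be nonsingular with $\rho_*\norm{\Lambda_q^{-1}}<1$ for all $q$. Then the system is rectifiable with fading memory if and only if, for every word with $1\le|w|<N$, there is $K$ such that $A_w+\cC_wK$ is similar to $\Lambda_w$. This holds, in particular, if each of these $\Lambda_w$ has $n$ distinct eigenvalues.
\end{theorem}
\begin{proof}
Choose $\rho>\rho_*$ with $\rho\max_q\norm{\Lambda_q^{-1}}<1$. Any matrix is the initial value of a map $X$ on $\Q^*$ whose columns are responses with $\norm{X(w)}\le c\rho^{|w|}$. Then $X(w)\Lambda_w^{-1}$ is a decaying tree. Hence $\cS=\R^{n\times n}$, and the target is noncritical. The same substitution shows that
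\[
V\Rightarrow_wV'\iff\im(V'\Lambda_w-A_wV)\subset\im\cC_w.
\]
Thus (R1) holds. For $v=\emptyset$, condition (R2) asks for a nonsingular $V_0$ and some $K$ with $V_0\Lambda_wV_0^{-1}=A_w+\cC_wK$. This is automatic if $|w|\ge N$, since $\cC_w$ then has rank $n$.

Each pair $(A_w,\cC_w)$ with $w\ne\emptyset$ is controllable, because $\rank\cC_{w^N}=n$. In particular, there are gains $K_q$ for which $A_q+B_qK_q$ is nonsingular. The steps $V\to_q(A_q+B_qK_q)V\Lambda_q^{-1}$ preserve nonsingularity, so (R2) for $v=\emptyset$ implies (R2) for all $v$. Proposition~\ref{prop:local} yields the equivalence. The last claim follows because any real monic polynomial of degree $n$ can be assigned to a controllable pair~\cite{Wonham67}.
\end{proof}

\begin{remark}
The similarity conditions in Theorem~\ref{thm:slow} are decided by Rosenbrock's structure theorem~\cite{Rosenbrock70}, and pathwise controllability is decidable~\cite{Babaali03}. Strict upper bounds on $\rho_*$ can be certified by applying the LMI hierarchy of~\cite{AlvesLima25} to a scaled system. We do not claim an algorithm for the subspaces $S(r)$ in general. For $B_q=0$, the rate $\rho_*$ is the joint spectral radius.
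\end{remark}

The category argument does not give a formula for the gains. If the decay rate is certified by a common quadratic Lyapunov function, causal rectification can be achieved by an explicit recursion. Suppose that the $\Lambda_q$ are nonsingular and that there are gains $K_q$, $F_q^\circ$ and nonsingular matrices $V_q^\circ$ with
\begin{equation}\label{eq:ass}
\gamma:=\max_q\norm{A_q+B_qK_q}\,\norm{\Lambda_q^{-1}}<1,\qquad(A_q+B_qF_q^\circ)V_q^\circ=V_q^\circ\Lambda_q.
\end{equation}
Up to a constant change of coordinates, the first condition is a standard LMI. The second is mode-wise pole placement. Set $b:=\max_q\norm{B_q}\norm{\Lambda_q^{-1}}$ and $a:=2b/(1-\gamma)$, and scale each $V_q^\circ$ so that its smallest singular value is at least $2a$. Let $\bar A_q:=A_q+B_qK_q$ and $G_q^\circ:=(F_q^\circ-K_q)V_q^\circ$. Starting from $V_0=aI_n$, compute, with $q=\sigma(k)$,
\begin{equation}\label{eq:rec}
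M_k=\bar A_qV_k+B_qG_q^\circ,\quad V_{k+1}=(M_k+B_qG_k)\Lambda_q^{-1},\quad F_k=K_q+(G_q^\circ+G_k)V_k^{-1}.
\end{equation}
Here $G_k:=0$ if $\norm{V_k-V_q^\circ}\le a$. Otherwise, $G_k$ is chosen with $G_kG_k^\top=I_m$ and $B_qG_kM_k^\top\succeq0$. Such a matrix exists for $m\le n$. Indeed, if $M_k$ is nonsingular, take a thin singular value decomposition $M_k^{-1}B_q=O_1\Sigma O_2^\top$ and $G_k=O_2O_1^\top$. The singular case follows by approximation and compactness.

\begin{proposition}[Explicit controller]\label{prop:rec}
Let \eqref{eq:sys} be pathwise controllable with $m\le n$, and let \eqref{eq:ass} hold. Then $V_k$ and $V_k^{-1}$ in \eqref{eq:rec} are bounded uniformly in $k$ and $\sigma$, and $u_k=F_kx_k$ rectifies the system causally. If $\sigma$ is eventually equal to $q$, then $F_k\to F_q^\circ$ exponentially.
\end{proposition}
\begin{proof}
With $g:=\max_q\norm{G_q^\circ}$, we have $\norm{V_{k+1}}\le\gamma\norm{V_k}+b(1+g)$, so $V_k$ is bounded. Furthermore,
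\[
V_{k+1}-V_q^\circ=\big(\bar A_q(V_k-V_q^\circ)+B_qG_k\big)\Lambda_q^{-1}.
\]
By the choice of $a$, this gives $\norm{V_{k+1}-V_q^\circ}\le\frac{1+\gamma}2\norm{V_k-V_q^\circ}$ for either choice of $G_k$. If $G_k=0$, it follows that $V_{k+1}V_{k+1}^\top\succeq a^2I_n$. Otherwise, the identity $\begin{bmatrix}\bar A_qV_k&B_q\end{bmatrix}=\begin{bmatrix}M_k&B_q\end{bmatrix}\smat{I&0\\-G_q^\circ&I}$ yields
\[
V_{k+1}\Lambda_q\Lambda_q^\top V_{k+1}^\top\succeq M_kM_k^\top+B_qB_q^\top\succeq(1+g)^{-2}\big(\bar A_qV_kV_k^\top\bar A_q^\top+B_qB_q^\top\big).
\]
Hence $V_{k+1}V_{k+1}^\top\succeq\varphi_q(V_kV_k^\top)$, where $\varphi_q(P):=\eta(\bar A_qP\bar A_q^\top+B_qB_q^\top)$ with a fixed $\eta>0$. These maps are monotone and preserve positive definiteness, since $\begin{bmatrix}\bar A_q&B_q\end{bmatrix}$ has rank $n$. Pathwise controllability in $N$ steps is invariant under feedback, so the compositions $\varphi_w(0)$ with $|w|=N$ are positive definite. Looking back at most $N$ steps, we find that $V_kV_k^\top$ dominates one of the finitely many positive definite matrices $\varphi_w(0)$, $|w|=N$, and $\varphi_w(a^2I_n)$, $|w|<N$. Thus $V_k^{-1}$ is bounded, and $(A_q+B_qF_k)V_k=V_{k+1}\Lambda_q$ by construction. If the mode remains $q$, then $V_k\to V_q^\circ$ exponentially and eventually $G_k=0$, which proves the last claim.
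\end{proof}

\section{Data informativity and robust stability under arbitrary switching}\label{sec:data}
We now turn to the setting of~\cite{Gernandt26} and quantify the effects of disturbed data and of finite memory.

For each mode, let data $X_q^+=A_qX_q+B_qU_q+W_q$ with $\norm{W_q}\le\delta$ be given. Set $Z_q:=\smat{X_q\\U_q}$ and $\Sigma_q^\delta:=\{(A,B):\norm{X_q^+-AX_q-BU_q}\le\delta\}$. The rectification error of functions $V$ and $F$ on $\cH$ is
\[
\varepsilon(V,F):=\sup_{h\in\cH,\ q\in\Q}\ \sup_{(A,B)\in\Sigma_q^\delta}\norm{V(hq)^{-1}(A+BF(hq))V(h)-\Lambda_q}.
\]
For constant $V$ and gains with memory $1$, this is the error of~\cite{Gernandt26}, maximized over the modes. Undisturbed data ($\delta=0$) are \emph{informative for rectification with fading memory} if $\varepsilon(V,F)=0$ for some $V$ and $F$ with fading memory.

\begin{proposition}[Data informativity]\label{prop:data}
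Undisturbed data are informative for rectification with fading memory if and only if $\rank X_q=n$ for all $q$ and the system
\[
\hat A_q:=X_q^+X_q^\dagger,\qquad\hat B_q:=X_q^+(I-X_q^\dagger X_q)
\]
is rectifiable with fading memory. In this case, there are $c>0$ and $\kappa\in(0,1)$ with the following property. For every $L\ge1$, there are $V_L$ and $F_L$ with memory $L$ such that
\begin{equation}\label{eq:upper}
\varepsilon(V_L,F_L)\le c(\delta+\kappa^L)
\end{equation}
for all $\delta\ge0$ and all data with the same $X_q$, $U_q$ and disturbances $\norm{W_q}\le\delta$.
\end{proposition}
\begin{proof}
The equivalence follows the argument of~\cite{Schmitz26,Gernandt26}. Suppose that $\varepsilon(V,F)=0$. Adding a matrix $\Delta$ with $\Delta Z_q=0$ to a compatible pair preserves compatibility, so $\Delta\smat{I\\F(hq)}=0$. Therefore
\begin{equation}\label{eq:D}
\begin{bmatrix}I_n\\F(hq)\end{bmatrix}=Z_qD(hq),\qquad D(hq):=Z_q^\dagger\begin{bmatrix}I_n\\F(hq)\end{bmatrix}.
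\end{equation}
In particular, $X_qD(hq)=I_n$, and $A_q+B_qF(hq)=X_q^+D(hq)=\hat A_q+\hat B_qD(hq)$. Hence $V$ and $D$ rectify $(\hat A_q,\hat B_q)_{q\in\Q}$. Conversely, let $V$ and $\hat F$ rectify this system. Then $\hat D:=X_q^\dagger+(I-X_q^\dagger X_q)\hat F(hq)$ is a right inverse of $X_q$. The gain $F(hq):=U_q\hat D$ gives $A+BF(hq)=X_q^+\hat D=\hat A_q+\hat B_q\hat F(hq)$ for all $(A,B)\in\Sigma_q^0$.

Now choose one history in each cylinder $[w]$ with $|w|=L$, and let $V_L$ and $F_L$ take the values of $V$ and $F$ at this history on the whole cylinder. This changes $V$, $V^{-1}$, and $F$ by $O(\kappa^L)$, so the error on the true system is $O(\kappa^L)$. For disturbed data and $(A,B)\in\Sigma_q^\delta$, we have $\norm{(A-A_q)X_q+(B-B_q)U_q}\le2\delta$. By \eqref{eq:D}, the matrices $A+BF_L(hq)$ and $A_q+B_qF_L(hq)$ differ by at most $2\delta\sup_h\norm{D(h)}$. This proves \eqref{eq:upper}.
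\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:slow} apply to $(\hat A_q,\hat B_q)_{q\in\Q}$, since rectifiability depends on the input matrices only through their images. The matrices $Z_q$ need not have full row rank. The stability estimate of~\cite{Gernandt26} also carries over. Let $\beta:=\max_q\norm{\Lambda_q}+\varepsilon(V_L,F_L)$. For every compatible system with an additive disturbance $d_k$, the state $z_k=V_L(h^k)^{-1}x_k$ satisfies
\[
\norm{z_{k+1}}\le\beta\norm{z_k}+\norm{V_L(h^{k+1})^{-1}d_k}.
\]
For stable poles, \eqref{eq:upper} gives $\beta<1$ if $\delta$ is small and $L$ is large. The closed loop is then exponentially input-to-state stable under arbitrary switching.

The exponential dependence on $L$ cannot be improved in general.

\begin{proposition}[Necessary memory]\label{prop:lower}
Let $B_q^\perp:=I_n-B_qB_q^\dagger$. Assume that $\bigcap_q\ker B_q^\perp A_q=\{0\}$ and that $M=0$ is the only matrix with $M\to_qM$ for all $q$. Then there is $\kappa_0>0$ such that $\varepsilon(V,F)\ge\kappa_0^{L+1}$ for all data, all $F$, and all $V$ with memory $L\ge0$. If \eqref{eq:count} fails, the assumptions hold for any given poles and input matrices and almost all $(A_q)_{q\in\Q}$.
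\end{proposition}
\begin{proof}
By assumption, there is $C\ge1$ with $\norm{\Lambda_q}\le C$ for all $q$ and
\[
\norm M\le C\max_q\norm{B_q^\perp A_qM},\qquad\norm M\le C\max_q\norm{B_q^\perp(A_qM-M\Lambda_q)}
\]
for all $M$. Scale $V$ so that $\max_h\norm{V(h)}=1$, and write $\varepsilon=\varepsilon(V,F)$. The true system is compatible with the data, so $\norm{B_q^\perp(A_qV(h)-V(hq)\Lambda_q)}\le\varepsilon$. Let $\omega_j$ be the maximum of $\norm{V(h)-V(h')}$ over all pairs with $h_{[j]}=h'_{[j]}$. Applying the first inequality to $M=V(h)-V(h')$ and the second to a value $M=V(h)$ of norm one gives
\[
\omega_j\le C(2\varepsilon+C\omega_{j+1}),\qquad1\le C(\varepsilon+C\omega_0).
\]
Hence $\omega_j+\varepsilon\le3C^2(\omega_{j+1}+\varepsilon)$. Since $\omega_L=0$, we obtain $1\le(3C^2)^{L+1}\varepsilon$.

For a target given by poles, the assumptions say that the matrices $B_q^\perp(A_q-\mu_qI_n)$, stacked over $q$, are injective for $\mu=0$ and for each $\mu=(\lambda_{q,i})_{q\in\Q}$. If \eqref{eq:count} fails, then $\sum_q\rank B_q^\perp\ge n$. Each stacked matrix is then injective for some complex choice of the $A_q$, and hence for almost all real choices.
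\end{proof}

Under the assumptions of Propositions~\ref{prop:data} and~\ref{prop:lower}, the memory needed for an error $\varepsilon$ with undisturbed data is therefore of exact order $\log(1/\varepsilon)$.

\section{Example}\label{sec:example}
\emph{Setup.} Consider the single-input system with $\Q=\{1,2\}$ and
\[
A_q=\begin{bmatrix}1/5&q\\0&0\end{bmatrix},\qquad B_q=\begin{bmatrix}0\\1\end{bmatrix}.
\]
It is pathwise controllable in two steps. Write $x=(\xi,\zeta)^\top$. An input that maintains $\zeta=-2\xi/15$ gives $\xi_{k+1}=\pm\xi_k/15$. No controller is faster, since $\xi/5=2(\xi/5+\zeta)-(\xi/5+2\zeta)$ shows that one of the modes gives $|\xi_{k+1}|\ge|\xi_k|/15$. Thus $\rho_*=1/15$ and $S(\rho,\rho)=\{0\}$ for $\rho\le1/15$. By Theorem~\ref{thm:slow}, any self-conjugate pair of distinct poles with moduli above $1/15$ can be assigned to both modes. A common nonzero pole of modulus below $1/15$ is impossible, because the corresponding column of every bounded tree vanishes.

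\emph{Specification.} We prescribe the poles $\pm0.8\,\mathrm i$ in both modes, that is, $\Lambda_q=\frac45\smat{0&1\\-1&0}$. The assumptions of Proposition~\ref{prop:lower} hold, so the error of every constant basis is bounded away from zero.

\emph{Designs.} The unique mode-wise gains are $F_q^\circ=-\begin{bmatrix}17/(25q)&1/5\end{bmatrix}$. A solution of \eqref{eq:rect} is
\[
V(h)=\begin{bmatrix}\alpha(h)&-\alpha(\tau h)/4\\0&1\end{bmatrix},\qquad
F(hq)=-\frac1{5\alpha(h)}\begin{bmatrix}4&\alpha(\tau h)\end{bmatrix},
\]
where $\alpha(h):=\frac54\sum_{j\ge0}(-\frac1{16})^jh_{2j+1}>1$. This is checked using the recursion $\alpha(hq)=5q/4-\alpha(\tau h)/16$, which also implements the controller.

\emph{Results.} Under alternating switching, the mode-wise gains give a monodromy matrix with trace $-1.62$ and determinant $0.4096$. It has an eigenvalue near $-1.31$, so this closed loop is unstable. The controller with memory has the double Floquet multiplier $-0.64$ for the same signal, and $\norm{z_k}=0.8^k\norm{z_0}$ for every signal. If mode $q$ stays active, then $\alpha\to20q/17$, and the gain converges to $F_q^\circ$.

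\section{Conclusion}
For almost all poles, we determined when a switched linear system can be rectified by gains with fading memory of the past modes. For pathwise controllable systems, almost all poles slower than the best causal decay rate can be assigned, regardless of the numbers of inputs and modes. If the undisturbed data are informative, the achievable error is at most linear in the disturbance, up to a term that is exponentially small in the length of the memory.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by an AI system (Claude).

\end{document}
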